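\documentclass[12pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{Existence and nonexistence for McKean-Vlasov multivalued BSDEs with continuous generators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\small We determine when McKean-Vlasov backward stochastic variational inequalities without boundary terms are solvable. The generator has linear growth, concave moduli of continuity $\alpha$ in $y$ and $\beta$ in $z$, and is merely continuous in the joint law of $(Y,Z)$. For random generators we add a compactness condition, which holds under $W_p$-continuity with $p<2$. All such equations with square-integrable data have a solution if and only if $\int_{0+}\mathrm{d}r/\alpha(r)=\infty$ in dimension one, and if and only if $\int_{0+}\mathrm{d}r/(\alpha(r)+\beta(r)^2/r)=\infty$ in higher dimension. When the integral converges, some equation with a bounded generator, Lipschitz in the law, has no solution on any filtered probability space. In particular, Peano's theorem fails for mean-field BSDEs: a scalar equation whose generator is bounded, deterministic and smooth, and involves the law through a single expectation, may have no solution.
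\end{abstract}

\section{Introduction}

For a scalar backward stochastic differential equation (BSDE), as for an ordinary differential equation, existence requires less than uniqueness. Pardoux and Peng \cite{PP} obtained both under a Lipschitz condition. Lepeltier and San Mart\'{\i}n \cite{LSM} then proved the analogue of Peano's theorem: in dimension one, a continuous generator of linear growth is enough for existence. Conditions of Osgood type are needed there only for uniqueness; see \cite{Mao,Jia,FJD} for such conditions.

Backward stochastic variational inequalities (BSVIs), in which a subdifferential constrains the solution, were introduced by Pardoux and R\u{a}\c{s}canu \cite{PR}. Boundary terms were added in \cite{MR}. Mean-field BSDEs go back to Buckdahn, Djehiche, Li and Peng \cite{BDLP}. The two structures are combined by Gong and Qiao \cite{GQ} and by Liu and Chen \cite{LC}, where the generator depends on the joint law of $(Y,Z)$.

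Beyond the Lipschitz case, existence for mean-field equations has been obtained under additional structure. Li, Liang and Zhang \cite{LLZ} extended \cite{LSM} to scalar generators that are monotone in the law of $Y$. Cheridito and Nam \cite{CN} used compactness conditions and fixed point theorems. Boufoussi and Mouchtabih \cite{BM} and Liu and Chen \cite{LC} truncate the generator, in the manner of Bahlali \cite{Ba}. Theorem 9 of \cite{LC} asserts well-posedness for every locally Lipschitz generator of sublinear growth, but its proof uses the bound $r_N^2\le c\log N$ on the local Lipschitz constants. These results leave a basic question: are such restrictions needed for existence, or does Peano's theorem hold for McKean-Vlasov equations?

We show that it does not hold, and we find the exact condition that replaces it (Theorem 2). In the law, continuity is enough, with no modulus and no monotonicity, under a compactness assumption that is automatic for deterministic generators. In $(y,z)$, an Osgood condition is necessary and sufficient. Thus a condition that classically governs uniqueness governs existence once the generator depends on the law. The failure occurs already for
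\begin{equation}\label{scalar}
Y_t=\xi+\int_t^T F\big(s,Y_s,\E g(Y_s)\big)\dd s-\int_t^T Z_s\dd W_s,
\end{equation}
with real-valued, bounded, smooth functions $F$ and $g$, and a terminal value with moments of all orders (Theorem 6). If $F$ also depends on $\E Z_s$, there need not even be a weak solution. Consequently the monotonicity in \cite{LLZ} cannot simply be dropped, and Theorem 9 of \cite{LC} is false as stated (Corollary 7). We omit the boundary terms of \cite{MR,LC}. The counterexamples are special cases of the equation in \cite{LC}, but our existence result does not cover those terms.

Earlier BSDEs without a strong solution use a generator depending on the past of the solution \cite{BE}, or quadratic growth \cite{FdR}. For forward McKean-Vlasov equations, Scheutzow \cite{Sch} showed that locally Lipschitz coefficients do not give uniqueness. Our construction borrows three ideas. Time intervals accumulating at the initial instant, here the terminal one, appear in Godunov's counterexample to Peano's theorem in Banach spaces \cite{Go}. The non-attainment of a rapidly oscillating limit is classical \cite{Yo}, and underlies the game without equilibrium of \cite{HRR}. Rotations driven by Brownian motion produce non-uniqueness for linear systems, as in \'Emery's example discussed in \cite{JZ}. Our existence proof averages the generator along flows of laws, as is done for mean-field games in \cite{CL,HS}, and uses a stability argument in the spirit of Hu and Peng \cite{HP}.

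In section 2, we state the criterion and prove that it is sufficient. In section 3, we construct the equations without solution.

\section{BSVIs under the Osgood condition}

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$, with augmented natural filtration $(\mathcal F_t)$. We study the following BSVI in $\R^k$:
\begin{equation}\label{bsvi}
\begin{cases}
\mathrm{d}Y_t+F(t,Y_t,Z_t,\cL(Y_t,Z_t))\dd t\in\partial\varphi(Y_t)\dd t+Z_t\dd W_t,\quad 0\le t\le T,\\
Y_T=\xi .
\end{cases}
\end{equation}

\subsection{Assumptions and results}

We write $\cH$ for the space of progressively measurable processes with $\|f\|^2:=\E\int_0^T|f_t|^2\dd t<\infty$, in any dimension. The space $\mathcal S$ consists of the continuous adapted processes with $\E\sup_t|f_t|^2<\infty$. The set $\mathcal P_2$ of laws on $\R^k\times\R^{k\times d}$ with finite second moment carries the Wasserstein distances $W_p$, $1\le p\le2$. We put $|\Pi|:=W_2(\Pi,\delta_0)$.

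A \emph{modulus} is a continuous, concave, nondecreasing function $\alpha$ on $[0,\infty)$ that vanishes exactly at $0$. Then $\alpha(r)/r$ is nonincreasing, and
\begin{equation}\label{mod}
\alpha(r)\le\alpha(s)\max(1,r/s),\qquad r\ge0,\ s>0 .
\end{equation}
Fix two moduli $\alpha$ and $\beta$, and set
\[
\gamma(r):=\alpha(r)\quad\text{if }k=1,\qquad\qquad \gamma(r):=\alpha(r)+\frac{\beta(r)^2}{r}\quad\text{if }k\ge2 .
\]

\begin{itemize}
\item Assumption I\\
$F(\cdot,y,z,\Pi)$ is progressively measurable for every $(y,z,\Pi)$. There exist $L>0$ and $\eta\in\cH$ such that, for all values of the arguments,
\begin{enumerate}[label=(\roman*)]
\item $\Pi\mapsto F(t,y,z,\Pi)$ is continuous for $W_2$;
\item $|F(t,y,z,\Pi)-F(t,y',z',\Pi)|\le L\alpha(|y-y'|)+L\beta(|z-z'|)$;
\item $|F(t,0,0,\Pi)|\le\eta_t+L|\Pi|$.
\end{enumerate}
\item Assumption II\\
For all $y$, $z$, $R$ and almost every $t$, the set $\{F(t,y,z,\Pi):|\Pi|\le R\}$ is relatively compact in $L^2(\Omega)$.
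\item Assumption III\\
$\varphi:\R^k\to[0,+\infty]$ is convex and lower semicontinuous, and $\varphi(0)=0$. The variable $\xi$ is $\mathcal F_T$-measurable, and $\E[|\xi|^2+\varphi(\xi)]<\infty$.
\end{itemize}

Given Assumption I, Assumption II holds whenever $F$ is deterministic. It also holds if $F$ is $W_p$-continuous in $\Pi$ for some $p<2$. Indeed, the ball $\{|\Pi|\le R\}$ is $W_p$-compact, and dominated convergence applies.

\medskip
\noindent\textbf{Definition 1}:
\begin{enumerate}[label=(\alph*)]
\item A \emph{solution} of \eqref{bsvi} is a triple $(Y,Z,U)\in\mathcal S\times\cH\times\cH$ such that $U_t\in\partial\varphi(Y_t)$, $\mathrm d\Pb\otimes\mathrm dt$-a.e., and
\[
Y_t+\int_t^TU_s\dd s=\xi+\int_t^TF(s,Y_s,Z_s,\cL(Y_s,Z_s))\dd s-\int_t^TZ_s\dd W_s .
\]
\item Let $\varphi=0$, and regard $\xi$ and $F$ as functionals of the Brownian path. A \emph{weak solution} consists of a probability space with a filtration $(\cG_t)$ satisfying the usual conditions, a $(\cG_t)$-Brownian motion $W$, a c\`adl\`ag adapted process $Y$, a square-integrable progressive process $Z$, and a square-integrable martingale $M$ orthogonal to $W$, such that
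\[
Y_t=\xi+\int_t^TF(s,Y_s,Z_s,\cL(Y_s,Z_s))\dd s-\int_t^TZ_s\dd W_s-(M_T-M_t).
\]
\end{enumerate}

Our main result is the following.

\medskip
\noindent\textbf{Theorem 2}: Fix $k$, $d$, $T$, $\alpha$ and $\beta$. The following statements are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\displaystyle\int_0^1\frac{\mathrm dr}{\gamma(r)}=\infty$.
\item BSVI \eqref{bsvi} has a solution for all $(F,\varphi,\xi)$ satisfying Assumptions I--III.
\item BSVI \eqref{bsvi} with $\varphi=0$ has a weak solution whenever $\xi$ has moments of all orders and $F$ satisfies Assumption I, is bounded, and is uniformly $W_1$-Lipschitz in $\Pi$.
\end{enumerate}

In dimension one, the modulus in $z$ plays no role. Uniqueness is not claimed in (b); it fails for $\varphi=0$, $\xi=0$ and $F=|\E Y_t|^{1/2}$. The implication (b)$\Rightarrow$(c) is immediate. We prove (a)$\Rightarrow$(b) now, and (c)$\Rightarrow$(a) in section 3.

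\subsection{Existence}

Assume (a) and Assumptions I--III. We absorb $L$ into $\alpha$ and $\beta$ in Assumption I(ii), which does not affect (a).

We use the following result of \cite{PR}. Let $f(t,y,z)$ be a generator independent of the law, uniformly Lipschitz in $(y,z)$, with $f(\cdot,0,0)\in\cH$. Then \eqref{bsvi} has a unique solution, and
\begin{equation}\label{U}
\|U\|^2\le C_T\big(\E[|\xi|^2+\varphi(\xi)]+\|f(\cdot,Y,Z)\|^2\big).
\end{equation}
Consider two solutions with terminal value $\xi$, along which the generators take the values $f_s$ and $f'_s$. It\^o's formula and the monotonicity of $\partial\varphi$ give
\begin{equation}\label{energy}
\E|Y_t-Y'_t|^2+\E\int_t^T|Z_s-Z'_s|^2\dd s\le2\,\E\int_t^T\langle Y_s-Y'_s,f_s-f'_s\rangle\dd s .
\end{equation}

Let $F_n$ be the convolution of $F$ in $(y,z)$ with a smooth probability density supported in the ball of radius $1/n$. It is uniformly Lipschitz in $(y,z)$, and $|F_n-F|\le\alpha(1/n)+\beta(1/n)$. We approximate \eqref{bsvi} by reading the law slightly later in time:
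\begin{equation}\label{approx}
\mathrm dY^n_t+F_n(t,Y^n_t,Z^n_t,\Pi^n_t)\dd t=U^n_t\dd t+Z^n_t\dd W_t,\qquad U_t^n\in\partial\varphi(Y^n_t),\qquad Y^n_T=\xi .
\end{equation}
Here $\Pi^n_t:=\cL(Y^n_{t+T/n},Z^n_{t+T/n})$, and processes are extended by zero after $T$.

\subsubsection{A priori estimates}

\noindent\textbf{Proposition 3}: Equation \eqref{approx} has a solution. The quantities $\sup_t\E|Y^n_t|^2$, $\|Z^n\|$, $\|U^n\|$, $\int_0^T|\Pi^n_t|^2\dd t$ and $\|F_n(\cdot,Y^n,Z^n,\Pi^n)\|$ are bounded uniformly in $n$.

\medskip
\textbf{Proof.} Start from the constant flow $\delta_0$. Solve the equation with this flow frozen, replace the flow by the shifted law of the solution, and repeat. By \eqref{energy} and Gronwall's lemma, the solution on $[t,T]$ depends only on the flow on $[t,T]$. Each repetition therefore fixes the flow on one more interval of length $T/n$, and after $n$ repetitions we have a solution of \eqref{approx}.

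By \eqref{mod}, $|F_n(t,y,z,\Pi)|\le\eta_t+C(1+|y|+|z|+|\Pi|)$. Moreover $\langle Y^n,U^n\rangle\ge0$, and
\[
\int_t^T|\Pi^n_s|^2\dd s\le\E\int_t^T\big(|Y^n_s|^2+|Z^n_s|^2\big)\dd s .
\]
It\^o's formula and Young's inequality give
\[
\E|Y^n_t|^2+\frac12\E\int_t^T|Z^n_s|^2\dd s\le C+C\int_t^T\E|Y^n_s|^2\dd s .
\]
Gronwall's lemma and \eqref{U} complete the proof. \qed

\medskip
Put $f^n(t,y,z):=F(t,y,z,\Pi^n_t)$. The flows $\Pi^n$ could oscillate in time. Since they are deterministic, integration in time turns weak convergence of $f^n$ into strong convergence.

\medskip
\noindent\textbf{Lemma 4}: There is a generator $\bar f(t,y,z)$ with moduli $\alpha,\beta$ and $\bar f(\cdot,0,0)\in\cH$ such that, along a subsequence,
\begin{equation}\label{avg}
\int_I(f^n-\bar f)(t,\bar Y_t,\bar Z_t)\dd t\longrightarrow0\quad\text{in }L^2(\Omega)
\end{equation}
for every $(\bar Y,\bar Z)\in\cH\times\cH$ and every interval $I\subset[0,T]$.

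\medskip
\textbf{Proof.} By Proposition 3 and a diagonal argument, we may assume that $f^n(\cdot,y,z)$ converges weakly in $\cH$ to some $\bar f(\cdot,y,z)$, for every rational $(y,z)$. Assumption I(ii) passes to weak limits. Hence, outside a null set, $\bar f$ extends by continuity to all $(y,z)$, with the same moduli.

By \eqref{mod}, the maps $(\bar Y,\bar Z)\mapsto(f^n-\bar f)(\cdot,\bar Y,\bar Z)$ are equicontinuous on $\cH\times\cH$. Approximating by elementary processes with finitely many rational values, we see that it suffices to prove \eqref{avg} for a rational constant $(y,z)$.

The variables $\Lambda_n:=\int_If^n(t,y,z)\dd t$ converge weakly in $L^2(\Omega)$ to $\int_I\bar f(t,y,z)\dd t$. It remains to show that they form a relatively compact set. Let $P_j$ be finite rank orthogonal projections increasing to the identity of $L^2(\Omega,\mathcal F_T;\R^k)$, and put
\[
\delta_{j,R}(t):=\sup_{|\Pi|\le R}\big\|(\mathrm{Id}-P_j)F(t,y,z,\Pi)\big\|_{L^2(\Omega)} .
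\]
This function is measurable, because the supremum can be taken over a countable dense set. Assumption II and dominated convergence give $\int_0^T\delta_{j,R}\dd t\to0$ as $j\to\infty$. The set $\{t:|\Pi^n_t|>R\}$ has measure at most $C/R^2$. By the Cauchy-Schwarz inequality,
\[
\sup_n\|(\mathrm{Id}-P_j)\Lambda_n\|_{L^2(\Omega)}\le\int_0^T\delta_{j,R}(t)\dd t+\frac CR .
\]
Letting $j\to\infty$ and then $R\to\infty$ proves the relative compactness. \qed

\medskip
\noindent\textbf{Proposition 5}: Along the subsequence of Lemma 4, $(Y^n)$ is a Cauchy sequence in $\cH$.

\medskip
\textbf{Proof.} Fix $\varepsilon\in(0,1)$. By convolution, choose a Lipschitz generator $\bar f_\varepsilon$ with $|\bar f_\varepsilon-\bar f|\le\varepsilon$, and let $(\bar Y,\bar Z,\bar U)$ be the corresponding solution. Put $\Delta:=Y^n-\bar Y$, $\delta Z:=Z^n-\bar Z$ and $e^n:=(f^n-\bar f)(\cdot,\bar Y,\bar Z)$. The sequence $(e^n)$ is bounded in $\cH$. For large $n$,
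\[
F_n(\cdot,Y^n,Z^n,\Pi^n)-\bar f_\varepsilon(\cdot,\bar Y,\bar Z)=e^n+r^n,\qquad|r^n|\le\alpha(|\Delta|)+\beta(|\delta Z|)+2\varepsilon .
\]

Step 1): A deterministic barrier. Let $\gamma^*:=\gamma$ if $k=1$, and $\gamma^*:=\gamma+\beta$ if $k\ge2$. In the second case, $\gamma^*\le C\gamma$ on $(0,1]$, because $2\beta(r)\le r+\beta(r)^2/r$ and $r\le\alpha(r)/\alpha(1)$. In both cases $\int_0^1\mathrm dr/\gamma^*=\infty$, and $\gamma^*$ grows at most linearly at infinity. Define $u_t\ge\varepsilon$ by
\[
\int_\varepsilon^{u_t}\frac{\mathrm dr}{\gamma^*(r)+2\varepsilon+\beta(\varepsilon)}=T-t .
\]
Then $-u'_t=\gamma^*(u_t)+2\varepsilon+\beta(\varepsilon)$. By monotone convergence, $u_0\to0$ as $\varepsilon\to0$.

Step 2): The excess over the barrier. Put $q_t:=(|\Delta_t|-u_t)^+$ and $H_t:=q_t\Delta_t/|\Delta_t|$, with $H_t=0$ when $q_t=0$. Since $u\ge\varepsilon$, we may smooth the norm near the origin without changing $q$. We then apply the It\^o-Tanaka formula for $x\mapsto(x^+)^2$. As $q_T=0$ and $\langle H,U^n-\bar U\rangle\ge0$, we get
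\[
\E q_t^2\le\E\int_t^T\big(2\langle H_s,e^n_s\rangle+2q_s|r^n_s|+2q_su_s'-Q_s\big)\dd s,
\]
where, with $\hat\Delta:=\Delta/|\Delta|$,
\[
Q=\one_{\{q>0\}}\Big(|\delta Z^{\top}\hat\Delta|^2+\frac q{|\Delta|}\big(|\delta Z|^2-|\delta Z^{\top}\hat\Delta|^2\big)\Big).
\]
On $\{q>0\}$ we have $|\Delta|=u+q$, so $\alpha(|\Delta|)\le\alpha(u)+q\,\alpha(\varepsilon)/\varepsilon$. If $k=1$, then $Q=|\delta Z|^2$ on this set, and \eqref{mod} with $s=\varepsilon$ gives
\[
2q\beta(|\delta Z|)-Q\le2q\beta(\varepsilon)+q^2\beta(\varepsilon)^2/\varepsilon^2 .
\]
If $k\ge2$, then $Q\ge q|\delta Z|^2/(u+q)$, and \eqref{mod} with $s=u$ gives
\[
2q\beta(|\delta Z|)-Q\le2q\beta(u)+q(u+q)\frac{\beta(u)^2}{u^2}\le2q\Big(\beta(u)+\frac{\beta(u)^2}{u}\Big)+q^2\frac{\beta(\varepsilon)^2}{\varepsilon^2}.
\]
In both cases, $2qu'$ absorbs the terms that are linear in $q$. Therefore
\begin{equation}\label{gron}
\E q_t^2\le C_\varepsilon\int_t^T\E q_s^2\dd s+2R_n(t),\qquad R_n(t):=\Big|\E\int_t^T\langle H_s,e^n_s\rangle\dd s\Big| .
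\end{equation}

Step 3): The remainder vanishes. The functions $R_n$ are uniformly bounded. Fix $t$ and divide $[t,T]$ into $j$ equal intervals $[s_l,s_{l+1}]$. The process $H$ is a Lipschitz function of $(\Delta,u)$. By Proposition 3, the drift and diffusion coefficients of $\Delta$ are bounded in $\cH$. Hence
\[
\sum_l\int_{s_l}^{s_{l+1}}\E|H_s-H_{s_l}|^2\dd s\le C_\varepsilon/j,
\]
uniformly in $n$. It follows that
\[
R_n(t)\le C_\varepsilon j^{-1/2}+C_\varepsilon\sum_l\Big\|\int_{s_l}^{s_{l+1}}e^n_s\dd s\Big\|_{L^2(\Omega)} .
\]
By \eqref{avg}, $R_n(t)\to0$. Gronwall's lemma in \eqref{gron} and dominated convergence give $\|q\|\to0$. Thus $\limsup_n\|Y^n-\bar Y\|\le\sqrt T\,u_0$, and
\[
\limsup_{n,n'\to\infty}\|Y^n-Y^{n'}\|\le2\sqrt T\,u_0 .
\]
Let $\varepsilon\to0$. \qed

\subsubsection{Proof of Theorem 2, (a)$\Rightarrow$(b)}

By \eqref{energy} and Proposition 3, $\|Z^n-Z^{n'}\|^2\le C\|Y^n-Y^{n'}\|$. So $(Y^n,Z^n)$ converges in $\cH\times\cH$, along the subsequence, to some $(Y,Z)$. Translations are continuous in $L^2(\R_+;L^2(\Omega))$, and therefore
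\[
\int_0^TW_2^2\big(\Pi^n_t,\cL(Y_t,Z_t)\big)\dd t\longrightarrow0 .
\]
Pass to a further subsequence along which the integrand tends to zero almost everywhere. Assumption I and Vitali's theorem give
\[
F_n(\cdot,Y^n,Z^n,\Pi^n)\longrightarrow\hat f:=F(\cdot,Y,Z,\cL(Y,Z))\quad\text{in }\cH .
\]
Let $(\hat Y,\hat Z,\hat U)$ be the solution whose generator is the given process $\hat f$. By \eqref{energy}, $(Y^n,Z^n)\to(\hat Y,\hat Z)$. Hence $(\hat Y,\hat Z)=(Y,Z)$, and $(\hat Y,\hat Z,\hat U)$ solves \eqref{bsvi}. \qed

\section{BSVIs without the Osgood condition}

Throughout this section, $\varphi=0$.

\subsection{Results}

\noindent\textbf{Theorem 6}: Let $k=d=1$, and let $\alpha$ be a modulus with $\int_0^1\mathrm dr/\alpha(r)<\infty$.
\begin{enumerate}[label=(\alph*)]
\item There exist $\xi$ with moments of all orders, $g\in C_b^\infty(\R)$, and a bounded function $F\in C^\infty([0,T]\times\R^2)$ satisfying
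\[
|F(t,y,m)-F(t,y',m')|\le C\alpha(|y-y'|)+C|m-m'|,
\]
such that \eqref{scalar} has no solution, and no weak solution with continuous paths.
\item There exist $\xi$ and $g$ with the same properties, and a bounded function $F\in C^\infty([0,T]\times\R^3)$, with modulus $C\alpha$ in $y$ and Lipschitz in its last two arguments, such that the equation with generator $F(s,Y_s,\E g(Y_s),\E Z_s)$ has no weak solution.
\end{enumerate}

If the expectations are replaced by given measurable functions of time, these equations are solvable by \cite{LSM}. Only the McKean-Vlasov consistency condition fails.

\medskip
\noindent\textbf{Corollary 7}: Let $\varepsilon>0$. Denote by $r_N$ the Lipschitz constant of $F$ in $(y,z,\Pi)$ on $\{|y|\le N\}$, for $N\ge2$. There are equations \eqref{bsvi} with no weak solution, in which $\xi$ has moments of all orders, $F$ is bounded, and either
\begin{enumerate}[label=(\alph*)]
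\item $k=1$, $F$ is deterministic and $r_N\le C(\log N)^{1+\varepsilon}$; or
\item $k=2$ and $r_N\le C(\log N)^{1/2+\varepsilon}$.
\end{enumerate}

These equations satisfy all the hypotheses of \cite[Theorem 9]{LC}, with $G=0$ and $\varphi=\psi=0$. By (b), the exponent in the condition $r_N\le c(\log N)^{1/2}$, used in the proof there, cannot be increased.

The mechanism is as follows. The law of $Y_t$ records a number $x_t$, with $x_T=0$. Infinitely many \emph{tests} take place on intervals accumulating at $T$. No process passes a test exactly, and every failure increases $x$ backward in time. So $x_t>0$ before $T$. But a positive value of $x$, however small, triggers a signal. This signal is amplified to a fixed size and passes the preceding test up to an error of order $x$. A Gronwall argument then gives $x\equiv0$.

\subsection{Construction}

We take $d=1$, and $k=1$ or $k=2$. In the second case we identify $\R^2$ with $\mathbb C$. The construction has the following parameters:
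\begin{itemize}
\item a summable sequence $(\tau_j)$ with $\tau_j\ge2^{-j}$;
\item strictly increasing positive integers $\nu_j$ with $\log\nu_j=o(j)$;
\item for each $j$, a choice between a \emph{$y$-step} and a \emph{$z$-step}, the latter being allowed only if $k=2$.
\end{itemize}
Put $a_j:=4^{-j}$ and $\ell_j:=(2\log8/\tau_j)^{1/2}$.

Let $\vartheta$ be a smooth radial function on $\R^k$ with values in $[0,1]$, equal to $1$ on $\{|y|\le1/4\}$ and with compact support in $\{|y|<1/2\}$. Put $\lambda(y):=y\,\vartheta(y/64)$, so that $\lambda(y)=y$ for $|y|\le16$. Put $\kappa(m):=\vartheta(m/8)$, so that $\kappa=1$ on $[-2,2]$. Choose $\chi\in C_c^\infty((1/2,2))$ with $\chi\ge0$ and
\[
\sum_{j\in\mathbb Z}\chi(2^jm)^2=1\qquad\text{for }m>0 .
\]
For an interval $J$, let $\rho_J$ be a smooth probability density on $\R$ that is positive exactly in the interior of $J$ and is at most $2/|J|$. All the $\rho_J$ are rescalings of one function.

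\medskip
Step 1): The time intervals. Let $t_n:=T(1-2^{-n})$ for $n\ge1$. Choose integers $j_1<j_2<\cdots$, with $j_1$ large, such that $j_n\ge n^2$ and $3\sum_{j\ge j_n}\tau_j\le t_{n+1}-t_n$. Starting at $t_n$, lay out consecutive intervals
\[
D_{n,j_n},\ I_n,\quad D_{n,j_n+1},\ J_{n,j_n+1},\ K_{n,j_n+1},\quad D_{n,j_n+2},\ J_{n,j_n+2},\ K_{n,j_n+2},\quad\dots
\]
Those with second index $j$ have length $\tau_j$, and $|I_n|=\tau_{j_n}$. They all lie in $[t_n,t_{n+1}]$. The test takes place on $I_n$. The signal is created on the intervals $K_{n,j}$ and amplified on the intervals $J_{n,j}$. The intervals $D_{n,j}$ serve to toss coins.

Let $\sigma_{n,j}$, $j>j_n$, be independent fair signs determined by the increments of $W$ on $I_n$. They are specified in Step 4.

\medskip
Step 2): The terminal value. Its purpose is to let a deterministic generator read the signs from the value of $Y$. Using $W_{t_1}$, partition $\Omega$ into events $\Omega_n$ of probability $2^{-j_n}$, $n\ge1$, and four events $B_b$ of equal positive probability, $b\in\{1,3,5,7\}$. Put $B:=\bigcup_bB_b$. Define
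\[
E_{n,j_n-1}:=\Omega_n,\qquad E_{n,j}:=E_{n,j-1}\cap\{\text{the increment of $W$ on $D_{n,j}$ is positive}\},\quad j\ge j_n .
\]
Then $\Pb(E_{n,j})=2^{-j-1}$. Put $v_n:=2^n(8\nu_{j_n}+1)$ and $v^\pm_{n,j}:=2^n(8\nu_j+1\pm2)$ for $j>j_n$, and
\[
V_{n,j_n-1}:=2^n,\qquad V_{n,j_n}:=v_n,\qquad V_{n,j}:=v_{n,j}^{\sigma_{n,j}}\quad(j>j_n).
\]
These are odd multiples of $2^n$, strictly increasing in $j$. Define
\[
\xi:=b\ \text{ on }B_b,\qquad\xi:=2V_{n,j-1}-V_{n,j}\ \text{ on }E_{n,j-1}\setminus E_{n,j}.
\]
The last event has probability $2^{-j-1}$. On it, $|\xi|$ and $V_{n,j}$ are at most $C2^n\nu_j$, and $n\le\sqrt j$. Hence $\xi$ has moments of all orders.

Let $S_t:=\E[\xi\mid\mathcal F_t]$. On $E_{n,j-1}$, the $j$th coin chooses between the two values $V_{n,j-1}\pm(V_{n,j}-V_{n,j-1})$, both known before the toss. The successive values form a martingale, which is dominated by the bound just given. For $t\ge t_1$ outside the intervals $D_{n,j}$, the process $S$ is therefore integer-valued, as follows.
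\begin{itemize}
\item On $B_b$, $S_t=b$.
\item On $\Omega_n$, $S_t=2^n$ for $t\le t_n$.
\item On $E_{n,j}$, $S_t=V_{n,j}$ between $D_{n,j}$ and $D_{n,j+1}$.
\item On $E_{n,j-1}\setminus E_{n,j}$, $S_t=\xi$ after $D_{n,j}$. We then call the path \emph{stopped}. Here $\xi$ is an odd multiple of $2^n$ and is less than $V_{n,j-1}$.
\end{itemize}
Almost every path of $\Omega_n$ is stopped before $t_{n+1}$.

\medskip
Step 3): Sources and amplifiers. For real $y$, let
\[
g(y):=\frac1{\Pb(B)}\sum_b(y-b)\,\vartheta(y-b)+\sum_n(y-v_n)^2\,\vartheta(y-v_n).
\]
The generator depends on $\Pi$ only through
\[
m:=\int g(\re y)\,\Pi(\mathrm dy,\mathrm dz),\qquad\zeta:=\int\re z\;\Pi(\mathrm dy,\mathrm dz).
\]
Let $\ell(s):=\ell_j$ if $s\in J_{n,j}$ and $j$ is a $z$-step, and $\ell(s):=0$ otherwise. For $t$ in any of the intervals with first index $n$, put $\Theta_t:=\exp(\ii\int_{t_n}^t\ell(s)\dd W_s)$. If there are no $z$-steps, then $\Theta\equiv1$. We set
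\begin{align}
F&:=a_j\,\rho_{K_{n,j}}(t)\,\chi(2^jm)\,\Theta_t\sum_\pm\pm\vartheta(y-v^\pm_{n,j})&&\text{on }K_{n,j},\label{src}\\
F&:=(\log8)\,a_j\,\rho_{J_{n,j}}(t)\,\kappa(2^jm)\sum_\pm\lambda\Big(\frac{y-v^\pm_{n,j}}{a_j}\Big)&&\text{on }J_{n,j},\text{ for a $y$-step},\label{ystep}\\
F&:=-\ii\,a_j\ell_j^2\,\kappa(2^jm)\,\lambda\Big(\frac z{a_j\ell_j}\Big)\sum_\pm\vartheta(y-v^\pm_{n,j})&&\text{on }J_{n,j},\text{ for a $z$-step}.\label{zstep}
\end{align}

\medskip
Step 4): The tests. On $I_n$ we set
\begin{equation}\label{test}
F:=w_n\sum_b\vartheta(y-b)\,\Xi_{n,b}(t,y,m,\zeta),
\end{equation}
using one of the following two choices for all $n$.

\smallskip
\emph{Test A.} Let $s_n$ be the midpoint of $I_n$, and let $I_n^-$ and $I_n^+$ be its left and right halves. Let $\sigma_{n,j}$ be the sign of the increment of $W$ on $[s_n-2^{-j-1}|I_n|,\,s_n-2^{-j-2}|I_n|]$. With $\Psi_0(m):=m^2/(1+m^2)$ and $c_n:=a_{j_n}^2\Pb(E_{n,j_n})$, put
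\[
\Xi_{n,b}:=\rho_{I_n^-}(t)\,\Psi_0(m)+\rho_{I_n^+}(t)\,\Psi_0(m-c_n).
\]
This test asks $\E g(Y_t)$ to jump at $s_n$.

\smallskip
\emph{Test B.} Let $h_{n,j}$ be alternately $+1$ and $-1$ on the $2^j$ equal subintervals of $I_n$. Let $\sigma_{n,j}$ be the sign of $\int_{I_n}h_{n,j}\dd W$. Choose $\Psi_1,\Psi_2\in C_b^\infty(\R)$ with no common zero, such that $\Psi_1(r)=r$ and $\Psi_2(r)=r^2-1$ on $[-2,2]$. Let $b\mapsto(\epsilon_b,\epsilon'_b)$ be a bijection onto $\{-1,1\}^2$. With $c_n:=a_{j_n}\Pb(E_{n,j_n})\sqrt{2/(\pi|I_n|)}$, put
\[
\Xi_{n,b}:=\rho_{I_n}(t)\big[\epsilon_b\Psi_1(\zeta/c_n)+\epsilon'_b\Psi_2(\zeta/c_n)+(\re y-b)^2\big].
\]
This test asks $\zeta$ to average to $0$, and $\zeta^2$ to average to $c_n^2$, on every subinterval of $I_n$.

\smallskip
We choose $w_n>0$ so small that the function \eqref{test} and its partial derivatives of order at most $n$ are bounded by $2^{-j_n-2}/(1+T)$. We also require $C_0\sum_nw_n\le1/2$. The constant $C_0$ appears in the proof of Proposition 9 and depends only on the shape of $\rho_J$. At all remaining times, $F:=0$.

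\medskip
Step 5): Bounds. The functions \eqref{src}--\eqref{zstep} are bounded by $Ca_j/\tau_j\le C2^{-j}$, and their $m$-derivatives are bounded by $C$. So $F$ is bounded and uniformly Lipschitz in $(m,\zeta)$, hence uniformly $W_1$-Lipschitz in $\Pi$. Its derivatives in $(y,z)$ are uniformly bounded, with two exceptions:
\begin{equation}\label{lip}
|\partial_yF|\le C/\tau_j\quad\text{in \eqref{ystep}},\qquad\qquad|\partial_zF|\le C\ell_j\quad\text{in \eqref{zstep}}.
\end{equation}
For $j_1$ large, the functions \eqref{src}--\eqref{zstep} vanish unless $|y-v^\pm_{n,j}|<1/2$ for one of the two signs, and
\begin{equation}\label{small}
\int_0^T\sup|F(t,\cdot)|\dd t\le\sum_n\Big(2^{-j_n-2}+C\sum_{j>j_n}a_j\Big)\le\frac14 .
\end{equation}
If $k=1$, then $F$ is deterministic, independent of $z$, and of class $C^\infty$. Indeed, only finitely many of the terms \eqref{src} and \eqref{ystep} are nonzero on a bounded set of values of $y$, and the series of the terms \eqref{test} converges uniformly with all its derivatives.

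\subsection{Nonexistence}

Suppose that $(Y,Z,M)$ is a weak solution. Put $m_t:=\E g(\re Y_t)$, $\zeta_t:=\E\re Z_t$ and $X:=Y-S$. Since $W$ is a $(\cG_t)$-Brownian motion, $S$ is a $(\cG_t)$-martingale, and
\begin{equation}\label{X}
X_t=\E\Big[\int_t^TF(s,Y_s,Z_s,m_s,\zeta_s)\dd s\;\Big|\;\cG_t\Big].
\end{equation}
By \eqref{small}, $|X|\le1/4$. We shall use the fact that a Lipschitz BSDE with an orthogonal martingale term has at most one square-integrable solution, in any filtration. This follows from It\^o's formula and Gronwall's lemma.

\medskip
\noindent\textbf{Lemma 8}:
\begin{enumerate}[label=(\roman*)]
\item On $B_b$ and for $t\ge t_1$, $X_t$ equals the real deterministic solution $y_b(t)$ of
\begin{equation}\label{ode}
y_b(t)=\sum_nw_n\int_t^T\Xi_{n,b}\big(s,b+y_b(s),m_s,\zeta_s\big)\dd s .
\end{equation}
Put $x_t:=\frac14\sum_by_b(t)$. Then $|x_{t_{n+1}}|\le2^{-j_n-1}$.
\item $X$ vanishes on stopped paths. On every $J_{n,j}$ and $K_{n,j}$ we have $m_t=x_{t_{n+1}}$, and on $I_n$ we have $m_t=x_t+\E[(\re X_t)^2\one_{E_{n,j_n}}]$.
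\item Suppose that $x:=x_{t_{n+1}}>0$, and put $\Sigma:=\sum_{j>j_n}\chi(2^jx)\,\sigma_{n,j}$. Then, on $\Omega_n$, $X$ vanishes from $t_1$ to the beginning of $I_n$, and
\[
X_t=a_{j_n}\one_{E_{n,j_n}}\E[\Sigma\mid\cG_t],\qquad t\in I_n .
\]
At most two coefficients of $\Sigma$ are nonzero. Their indices are consecutive and satisfy $2^{-j}<2x$, and their squares add up to $1$.
\end{enumerate}

\textbf{Proof.} At the times when $F$ is not identically zero, $S$ is an integer and $|Y-S|\le1/4$. So only the part of $F$ attached to the integer $S_t$ acts on $Y_t$.

(i) On $B_b$ only \eqref{test} acts. The functions $m$ and $\zeta$ are deterministic, so $X$ solves a BSDE with a deterministic Lipschitz generator and terminal value zero. Uniqueness gives \eqref{ode}. Moreover,
\[
|y_b(t_{n+1})|\le\sum_{n'>n}2^{-j_{n'}-2}\le2^{-j_n-1}.
\]

(ii) A path of $\Omega_n$ stopped by the $j$th coin has $S=\xi$, an odd multiple of $2^n$ smaller than $V_{n,j-1}$. No part of $F$ is attached to this integer at later times. So $X=0$ on such paths, by \eqref{X}.

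The function $g$ vanishes at all even integers. It also vanishes within distance $1/4$ of every even integer other than the $v_{n'}$. Hence stopped paths contribute nothing to $m_t$, and neither do paths with $S_t=2^{n'}$ or $S_t=v^\pm_{n,j}$. The event $B$ contributes $x_t$, which is constant between $I_n$ and $t_{n+1}$. On $I_n$, the event $E_{n,j_n}$ contributes the stated term.

(iii) The assertions on the coefficients follow from the choice of $\chi$ and from $0<x\le2^{-j_n-1}$.

By (ii), the functions \eqref{src}--\eqref{zstep} are evaluated at $m=x$. Since $x>0$, they vanish for all large $j$. Also, $S$ is constant on the intervals $J_{n,j}$, so $Z$ is the Brownian integrand of $X$ there. Thus, on $\Omega_n\times[t_1,T]$, $X$ solves a Lipschitz BSDE with terminal value zero. By uniqueness, it suffices to exhibit one solution.

Put $\Sigma_j:=\sum_{l\ge j}\chi(2^lx)\sigma_{n,l}$ for $j>j_n$. This variable is known at the end of $I_n$, satisfies $|\Sigma_j|\le2$, and vanishes for large $j$. Proceed backward from the value $a_j\Sigma_{j+1}\Theta\one_{E_{n,j}}$ at the end of $K_{n,j}$. For large $j$ this value is zero, as required.
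\begin{itemize}
\item On $K_{n,j}$, the phase $\Theta$ is constant, and \eqref{src} adds $a_j\chi(2^jx)\sigma_{n,j}\Theta\one_{E_{n,j}}$. The value at the end $t^*$ of $J_{n,j}$ is $a_j\Sigma_j\Theta\one_{E_{n,j}}$.
\item On $J_{n,j}$, if all coefficients of $\Sigma_j$ vanish, take $X=0$. Otherwise $2^jx<2$, so $\kappa(2^jx)=1$. For a $y$-step, take
\[
X_t=a_j\Sigma_j\Theta_t\one_{E_{n,j}}\exp\Big(\log8\int_t^{t^*}\rho_{J_{n,j}}(s)\dd s\Big).
\]
For a $z$-step, take $X_t=a_j\Sigma_j\Theta_t\one_{E_{n,j}}\exp(\ell_j^2(t^*-t)/2)$. Then
\[
\mathrm dX=-\ell_j^2X\dd t+\ii\ell_jX\dd W,
\]
so that $Z=\ii\ell_jX$ and $\ell_j^2X=-\ii\ell_jZ$. In both cases $|X|\le16a_j$, so $\lambda$ acts as the identity and the equation holds. The value at the beginning of $J_{n,j}$ is $8a_j\Sigma_j\Theta\one_{E_{n,j}}$.
\item On $D_{n,j}$, the process $X$ is a martingale and $\Theta$ is constant. The value at the beginning of $D_{n,j}$ is $4a_j\Sigma_j\Theta\one_{E_{n,j-1}}=a_{j-1}\Sigma_j\Theta\one_{E_{n,j-1}}$.
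\end{itemize}
The last value is the one from which step $j-1$ starts. At the end of $I_n$, where $\Theta=1$, we reach $a_{j_n}\Sigma\one_{E_{n,j_n}}$. Before that time the generator vanishes on $\Omega_n$, so $X$ is a martingale there. Finally, $\Sigma$ is centered and independent of the past at the beginning of $I_n$. \qed

\medskip
\noindent\textbf{Proposition 9}: With Test A, there is no weak solution with continuous paths. With Test B, there is no weak solution.

\medskip
\textbf{Proof.} Step 1): We show that $x_{t_n}>0$ for every $n$. Average \eqref{ode} over $b$. For Test B, the terms with $\epsilon_b$ and $\epsilon'_b$ cancel. For both tests, $x$ is therefore nonincreasing, and $x_T=0$. It suffices to show that $x$ is not constant on any $I_n$.

Suppose that it is constant on $I_n$. With Test A, we get $m_t=0$ almost everywhere on $I_n^-$ and $m_t=c_n>0$ almost everywhere on $I_n^+$. This is impossible if $Y$ has continuous paths, because $m$ is then continuous.

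With Test B, we get $y_b=0$ on $I_n$ for all $b$. By \eqref{ode},
\[
\epsilon_b\Psi_1(\zeta_t/c_n)+\epsilon'_b\Psi_2(\zeta_t/c_n)=0
\]
almost everywhere on $I_n$, for all four pairs of signs. This is impossible because $\Psi_1$ and $\Psi_2$ have no common zero.

\smallskip
Step 2): Put $R:=\max_b\sup_{t\ge t_1}|y_b(t)|$, so that $0<R\le1/4$. We show that
\begin{equation}\label{key}
\Big|\int_t^T\Xi_{n,b}\big(s,b+y_b(s),m_s,\zeta_s\big)\dd s\Big|\le C_0R\qquad\text{for all $n$, $b$ and }t\ge t_1 .
\end{equation}
By Step 1, Lemma 8(iii) applies for every $n$. Fix $n$, and write $x:=x_{t_{n+1}}\le R$ and $\chi_j:=\chi(2^jx)$.

\emph{Test A.} The signs that occur in $\Sigma$ are determined by the increments of $W$ on the interval $[s_n-x|I_n|,s_n]$, and $\E\Sigma^2=1$. By Lemma 8, for $t\in I_n$,
\[
m_t=x_t\quad\text{if }t\le s_n-x|I_n|,\qquad\qquad m_t=x_t+c_n\quad\text{if }t\ge s_n .
\]
Since $\Psi_0(m)\le\min(1,|m|)$ and $\rho_{I_n^\pm}\le4/|I_n|$, the integral in \eqref{key} is at most $2R+4x\le6R$.

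\emph{Test B.} On $I_n$, the process $S$ is constant. The process $X$ is deterministic on $B$, and vanishes on $\Omega_{n'}$ for $n'\ne n$, by Lemma 8. So the martingale part of $Y$ has increment $a_{j_n}\Sigma\one_{E_{n,j_n}}$ over $I_n$. For every bounded deterministic function $\phi$, It\^o's isometry and a Gaussian computation give
\[
\int_{I_n}\zeta_t\phi(t)\dd t=a_{j_n}\Pb(E_{n,j_n})\sum_j\chi_j\,\E\Big[\sigma_{n,j}\int_{I_n}\phi\dd W\Big]=c_n\sum_j\chi_j\int_{I_n}h_{n,j}\,\phi\dd t .
\]
Let $j$ be the smallest index with $\chi_j\ne0$. Almost everywhere on $I_n$, we then have $|\zeta/c_n|\le2$ and
\[
\Psi_1(\zeta/c_n)=\chi_jh_{n,j}+\chi_{j+1}h_{n,j+1},\qquad\Psi_2(\zeta/c_n)=2\chi_j\chi_{j+1}h_{n,j}h_{n,j+1}.
\]
The functions $h_{n,j}$, $h_{n,j+1}$ and $h_{n,j}h_{n,j+1}$ have primitives bounded by $2^{-j}|I_n|\le2x|I_n|$. Integrating by parts against $\rho_{I_n}$, we see that these terms contribute at most $Cx$ to the integral in \eqref{key}, where $C$ depends only on the shape of $\rho_J$. The term $y_b^2$ contributes at most $R^2$. This proves \eqref{key}.

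\smallskip
Step 3): From \eqref{ode} and \eqref{key}, we get $R\le C_0R\sum_nw_n\le R/2$. This contradicts $R>0$. \qed

\subsubsection{Proof of Theorem 6 and of Theorem 2, (c)$\Rightarrow$(a)}

Assume that $\int_0^1\mathrm dr/\gamma(r)<\infty$. It suffices to treat $d=1$ and $k\le2$. Further components of $Y$ receive zero generator and zero terminal value. Integrals with respect to further components of $W$ can be included in $M$.

The function $\Gamma(r):=\gamma(r)/r$ is nonincreasing, so
\[
\sum_{j\ge1}\frac{\log2}{\Gamma(2^{-j})}\le\int_0^1\frac{\mathrm dr}{\gamma(r)}<\infty .
\]
Take $\tau_j:=2^{-j}+1/\Gamma(2^{-j})$ and $\nu_j:=j$. Let $j$ be a $y$-step if $2^j\alpha(2^{-j})\ge\Gamma(2^{-j})/2$, which is always the case for $k=1$. Otherwise let it be a $z$-step.

We check the moduli. For a $y$-step, $1/\tau_j\le2^{j+1}\alpha(2^{-j})$. By Step 5 of the construction, changing $y$ by a distance $r$ changes \eqref{ystep} by at most
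\[
\frac C{\tau_j}\min(r,a_j)\le C\,2^j\alpha(2^{-j})\min(r,2^{-j})\le C\alpha(r).
\]
For a $z$-step, $\ell_j\le C2^j\beta(2^{-j})$, and $a_j\ell_j\le C2^{-j}$ because $\tau_j\ge2^{-j}$. Changing $z$ by a distance $r$ changes \eqref{zstep} by at most
\[
C\ell_j\min(r,a_j\ell_j)\le C\,2^j\beta(2^{-j})\min(r,2^{-j})\le C\beta(r).
\]
All other dependence on $y$ is bounded and uniformly Lipschitz, and $\min(1,r)\le\alpha(r)/\alpha(1)$. There is no other dependence on $z$.

Thus $F$ satisfies Assumption I, is bounded, and is uniformly $W_1$-Lipschitz in $\Pi$. Proposition 9 with Test B shows that statement (c) of Theorem 2 fails. For $k=1$, the generator is deterministic and smooth. Test A then gives Theorem 6(a), and Test B gives Theorem 6(b). \qed

\subsubsection{Proof of Corollary 7}

Let $\delta\in(0,1)$. Take $\tau_j:=2^{-j}+j^{-1-\delta}$ and $\nu_j:=j+\lceil\exp(j^{1-\delta})\rceil$, and use Test B. On $\{|y|\le N\}$, the terms with index $j$ vanish unless $\nu_j\le N$, which forces $j\le(\log N)^{1/(1-\delta)}$. Use only $y$-steps if $k=1$, and only $z$-steps if $k=2$. By \eqref{lip}, we obtain respectively
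\[
r_N\le C(\log N)^{\frac{1+\delta}{1-\delta}}\qquad\text{and}\qquad r_N\le C(\log N)^{\frac{1+\delta}{2(1-\delta)}} .
\]
Choose $\delta$ small and apply Proposition 9. \qed

\end{document}
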